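# IDENTIFICATION OF COMPACTLY GENERATED WAVELET KERNELS FROM THEIR BIAS OR VARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The leading bias and variance of a linear wavelet density estimator contain periodic factors that depend on the wavelet. We ask whether these factors determine the estimator. For multiresolution approximations of $L_2(\mathbb R)$ generated by one real compactly supported function, either factor, known on a set of positive measure, determines the kernel. This persists after averaging over finitely many equally spaced grid shifts.

Among compactly supported orthonormal wavelets, it also persists after a smooth increasing change of variable, multiplication by a nonvanishing smooth function, and addition of a smooth function. For general non-spline kernels of the class, the pairs that such changes can confuse are classified. Identification fails for scaling functions that are only assumed to be of Schwartz class.

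*Key words and phrases:* Averaged shifted kernel, density estimation, Lyapunov exponent, multiresolution approximation, projection kernel, refinable function, symmetry.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$, and let $\phi$ be a real orthonormal scaling function of a dyadic multiresolution approximation $(V_j)$. The linear wavelet estimator is

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac xh,\frac{X_i}h\Big),\qquad K(x,y)=\sum_{k\in\mathbb Z}\phi(x-k)\phi(y-k).\tag{1.1}$$

Suppose that $K$ has order $m$, that is, it reproduces polynomials of degree less than $m$ but not $x^m$. Under smoothness and localization conditions, Huang (1999) showed that the leading bias is $-f^{(m)}(x)b_m(x/h)h^m/m!$ and the leading variance is $f(x)V(x/h)/(nh)$, where

$$b_m(x)=x^m-\int K(x,y)y^m\,dy,\qquad V(x)=\int K^2(x,y)\,dy=K(x,x).$$

Both functions have period one. Huang plotted them for spline-wavelets and Daubechies wavelets, used the plots to judge the symmetry of the approximation, and proposed averaging over $q$ shifted grids to flatten them.

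This article studies the inverse problem: how much of $K$ can be read from such a plot? We show that, for compactly generated approximations, any piece of either plot determines $K$, for every finite $q$. Among compactly supported orthonormal wavelets, one need not know the bandwidth, the origin, the number of shifts, or the smooth nonvanishing factor contributed by $f$.

Earlier work proceeds from the wavelet to its plots. Sweldens and Piessens (1994) studied the periodic error terms, and Blu and Unser (1999) computed their mean squares. The maximum of $V$ governs Gumbel limits for wavelet estimators (Giné and Nickl (2010)). It was analysed for splines by Giné, Güntürk and Madych (2011), and for Daubechies wavelets and symlets of orders 6 to 20 by Bull (2013).

The closest rigidity results are of two kinds. One is the local linear independence of the translates of a single scaling function (Meyer (1991); Lemarié (1991); Huang and Sun (1999)). The other restricts the smooth sets that can carry a self-affine set (Bandt and Kravchenko (2011); Feng and Käenmäki (2018)). The latter paper excludes compact algebraic surfaces, which bears on whether $V$ can be constant. We know of no earlier result that compares the plots of two different wavelets.

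Section 2 fixes the class of kernels. Section 3 shows that a magnified plot, with a polynomial trend removed, approaches a series in translates of the generator. Section 4 compares such series on unrelated grids. The identification theorems are in Section 5, and Section 6 treats wider classes of kernels.

## 2. Preliminaries

Identities between measurable functions hold almost everywhere, and $\hat g(\xi)=\int g(x)e^{-2\pi\mathrm i\xi x}dx$. We write $\mathcal P$ for the polynomials and $\mathcal P_k$ for those of degree at most $k$. The letters $p,\tilde p,r,\tilde r$ denote positive odd integers. A tilde marks objects belonging to a second kernel.

**Definition 2.1.** A kernel $K$ is of *finite type* if $V_0$ is the closed span of the integer translates of a real compactly supported $\varphi\in L_2$, where $\int\varphi=1$ and $\sum_ka_k\varphi(\cdot-k)=0$ only for the zero sequence.

By Lemarié (1991), such a generator exists whenever $V_0$ has a real compactly supported generator. No continuity is assumed. After an integer translation, $\varphi$ is supported on $[0,L]$ and satisfies $\varphi(x)=\sum_{k=0}^Lc_k\varphi(2x-k)$ with $c_0c_L\ne0$. Factor

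$$c(z)=\sum_kc_kz^k=2^{1-m}(1+z)^ms(z),\qquad s(1)=1,\quad s(-1)\ne0.$$

We call $s$ the *reduced symbol*. The pair $(m,s)$ determines $K$, since

$$\hat\varphi(\xi)=\Big(\frac{1-e^{-2\pi\mathrm i\xi}}{2\pi\mathrm i\xi}\Big)^m\prod_{j\ge1}s(e^{-2\pi\mathrm i\xi/2^j}).\tag{2.1}$$

We use three standard facts. See Daubechies (1992), and Jia and Wang (1993) for (F2).

- **(F1)** The order of $K$ is $m\ge1$. If $P\in\mathcal P_{m-1}$, then $\sum_kP(k)\varphi(\cdot-k)\in\mathcal P_{m-1}$.
- **(F2)** The polynomials $c(z)$ and $c(-z)$ are coprime. No root of unity $\zeta\ne1$ of odd order satisfies $c(-\zeta^{2^j})=0$ for all $j\ge0$.
- **(F3)** $K(x,y)=\sum_k\varphi(x-k)\varphi^*(y-k)$, where the dual generator $\varphi^*\in V_0$ has exponentially decaying coefficients.

The averaged shifted kernel is $K^{(q)}(x,y)=q^{-1}\sum_{\ell=0}^{q-1}K(x+\ell/q,y+\ell/q)$.

**Definition 2.2.** The *plots* of $K$ are, for integers $q\ge1$, the bias plots

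$$b^{(q)}(x)=x^m-\int K^{(q)}(x,y)y^m\,dy=\frac1q\sum_{\ell=0}^{q-1}b_m\Big(x+\frac\ell q\Big)$$

and the variance plots

$$W^{(q)}(x)=\int K^{(q)}(x,y)^2\,dy,\qquad V^{(q)}(x)=\frac1q\sum_{\ell=0}^{q-1}V\Big(x+\frac\ell q\Big).$$

All three have period $1/q$. The function $W^{(q)}$ is the variance factor of the averaged estimator, and $V^{(q)}$ is the upper bound in Huang's Theorem 5.5. Both equal $V$ when $q=1$.

The mean of $b_m$ is zero (Huang (1999), Proposition 5.1). Up to an additive constant, $b_m(x)=-\sum_k(k-x)^m\varphi(x-k)$. Its other Fourier coefficients are therefore

$$\hat b_m(l)=-\frac{\hat\varphi^{(m)}(l)}{(2\pi\mathrm i)^m}=-\frac{m!}{(2\pi\mathrm il)^m}\prod_{j\ge1}s(e^{-2\pi\mathrm il/2^j}),\qquad l\ne0.\tag{2.2}$$

**Lemma 2.3.** *Let $Z\subset\mathbb C\setminus\{0\}$ be finite. Suppose that each square root of each point of $Z$ either lies in $Z$ or is a zero of $c(z^p)$. Then $z^p=1$ on $Z$. If the hypothesis holds with $s$ in place of $c$, then $Z$ is empty.*

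**Proof.** By (F2), the two square roots of a point are not both zeros of $c(z^p)$. Hence $Z\subset\{z^2:z\in Z\}$. Squaring therefore permutes $Z$, whose points are roots of unity of odd order. If $z\in Z$, then $-z$ is a square root of $z^2$ lying outside $Z$, so $c(-z^p)=0$. Now (F2) gives $z^p=1$. Under the stronger hypothesis this would give $s(-1)=0$, which is false. ∎

**Example 1.** (Spline-wavelets.) These are the kernels with $s=1$, including the Haar kernel. On each interval $(k/q,(k+1)/q)$, the bias plot is a polynomial of degree $m$. The variance plots are sums of squares of polynomials spanning $\mathcal P_{m-1}$, so they have degree exactly $2m-2$.

**Example 2.** (Compactly supported orthonormal wavelets.) Here we take $\varphi=\phi$. Apart from the Haar case, $L\ge3$ is odd, and orthogonality gives $c_0c_{L-1}+c_1c_L=0$. If $s$ were a polynomial in $z^k$ for some $k\ge2$, then $c_1/c_0=c_{L-1}/c_L=m$, contradicting this equation. Thus $s\ne1$, and the exponents occurring in $s$ have greatest common divisor one.

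## 3. Local Structure of Bias and Variance

For functions on $(0,1)$, put $A_\epsilon g(y)=g((y+\epsilon)/2)$, $\epsilon=0,1$. A *module* is a finite-dimensional complex subspace $M\subset L_1(0,1)$ with $A_0M=A_1M=M$. Both maps are then invertible on $M$, and each subspace invariant under both is a submodule. The spaces $\mathcal P_k$ are modules. So are sums of modules, and the span of the products of two modules contained in $L_2$.

If $x\in(0,1)$ has binary digits $\epsilon_1,\epsilon_2,\dots$, put $A_{x,j}=A_{\epsilon_j}\cdots A_{\epsilon_1}$. Thus

$$A_{x,j}g(y)=g\big(2^{-j}(\lfloor2^jx\rfloor+y)\big).$$

By Lebesgue's theorem, $A_{x,j}g$ tends in $L_1$ to the constant $g(x)$ for almost every $x$.

**Lemma 3.1.** *Let $M$ be a nonzero module.*

(a) *$M$ contains the constants.*

(b) *An element of $M$ that is a polynomial on a subinterval is a polynomial on $(0,1)$.*

(c) *For some $\delta>0$ and almost every $x$, the norm of $A_{x,j}$ on $M/\mathbb C$ is $O(e^{-\delta j})$.*

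**Proof.** Part (a) follows from Lebesgue's theorem, since $M$ is closed. For (b), the difference from the polynomial lies in a module $M+\mathcal P_k$ and is annihilated by some $A_{x,j}$. It is therefore zero.

For (c), use the norm $\|g-\int g\|_1$ on $M/\mathbb C$. Then $\int_0^1\|A_{x,j}g\|dx$ is the $L_1$ distance from $g$ to its dyadic averages at level $j$, which tends to zero. Hence $a_j=\int_0^1\|A_{x,j}\|dx\to0$. Independence of the digits gives $a_{j+k}\le a_ja_k$, so $a_j=O(e^{-2\delta j})$ for some $\delta>0$. Thus $\sum_je^{\delta j}\|A_{x,j}\|$ is finite almost everywhere. ∎

For the rest of this section, $K$ is of finite type and $s\ne1$. Fix an odd $r$, and put

$$\theta(x)=\varphi(x/r),\qquad N=rL,\qquad E=\operatorname{span}\{\theta(\cdot+k)|_{(0,1)}:0\le k<N\}.$$

The next proof uses the matrices of Daubechies and Lagarias (1992). Their common invariant subspaces were studied by Protasov (2007). We prove the form needed here.

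**Proposition 3.2.** *The space $E$ is a module not contained in $\mathcal P$, and each proper submodule of $E$ lies in $\mathcal P_{m-1}$. If $\sum_{k=0}^{N-1}a_k\theta(\cdot+k)$ is a polynomial on $(0,1)$, then the $m$th differences of $(a_k)$ with step $r$ vanish.*

**Proof.** Let $e(z)=c(z^r)$, and let $\Pi$ be the space of polynomials in $z$ of degree less than $N$. Define $T_0,T_1$ on $\Pi$ by

$$e(z)\tau(z)=(T_0\tau)(z^2)+z(T_1\tau)(z^2).$$

For $v(x)=\sum_{k=0}^{N-1}\theta(x+k)z^k$, the refinement equation reads $v((x+\epsilon)/2)=T_\epsilon v(x)$. The elements of $E$ are the functions $\lambda(v)$, where $\lambda$ is a linear functional on $\Pi$.

If $T_\epsilon\tau=0$, then $e(z)\tau(z)=\pm e(-z)\tau(-z)$. By (F2), $e(-z)$ divides $\tau$, so $\tau=0$. Hence $T_0,T_1$ are invertible and $E$ is a module. Since $e(z)e(-z)$ is even, the remainder $\tau_1$ of $z\tau$ modulo $e(-z)$ satisfies $T_1\tau_1=T_0\tau$. Thus

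$$T_1^{-1}T_0\ \text{ is multiplication by $z$ modulo }e(-z).\tag{3.1}$$

Let $M$ be a proper submodule, and let $Y\subset\Pi$ be the common kernel of all $\lambda$ with $\lambda(v)\in M$. Then $Y$ is nonzero and invariant under $T_0,T_1$. By (3.1), it consists of the multiples in $\Pi$ of a divisor $\rho$ of $e(-z)$. Because $T_0\rho,T_1\rho\in Y$, the polynomial $\rho(z^2)$ divides $e(z)\rho(z)$. Lemma 2.3 shows that the zeros of $\rho$ satisfy $z^r=1$. As $s(-1)\ne0$, $\rho$ divides $(1-z^r)^m$.

Consequently, if $\lambda(v)\in M$, the sequence $a_k=\lambda(z^k)$ has vanishing $m$th differences with step $r$. On each residue class modulo $r$ it is a polynomial of degree less than $m$. By (F1), $\lambda(v)\in\mathcal P_{m-1}$.

Finally, let $\zeta$ be a zero of $s(-z^r)$, so that $\zeta^r\ne1$, and take $\lambda(\tau)=\tau(\zeta)$. This functional does not annihilate $(1-z^r)^m\in\Pi$. The case $M=0$ above shows that $g=\lambda(v)\ne0$. By (3.1), $A_0A_1^{-1}g=\zeta g$. For a polynomial this would mean $g(x-1)=\zeta g(x)$, which is impossible. So $E\cap\mathcal P$ is a proper submodule, and the last assertion follows too. ∎

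Let $H=E+\mathcal P_m$, and let $Q$ be the module spanned by products of two elements of $H$. Fix real $w_1,\dots,w_d\in E$ forming a basis of $E$ modulo polynomials.

**Proposition 3.3.**

(a) *A sum of squares of real elements of $E$, not all polynomials, is not a polynomial.*

(b) *If a submodule $M\subset Q$ is not contained in $\mathcal P$, then $E\subset M+\mathcal P$.*

**Proof.** Let $G\subset GL(Q)$ be the Zariski closure of the group generated by $A_0,A_1$. Its invariant subspaces are exactly the submodules. Let $U$ be its unipotent radical, with Lie algebra $\mathfrak u$. We use two standard facts over $\mathbb C$ (Milne (2017)). First, $U$ is connected and normal, and acts trivially on each irreducible rational representation of $G$. Second, a rational representation on which $U$ acts trivially is a direct sum of irreducible ones.

The space of vectors fixed by $U$ is therefore a direct sum of irreducible submodules. Each of these contains 1 by Lemma 3.1(a). Hence

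$$Dg=0\text{ for all }D\in\mathfrak u\quad\Longleftrightarrow\quad g\text{ is constant}.\tag{3.2}$$

The invertible maps that preserve $H$ and respect products of two elements of $H$ form a closed subgroup containing $A_0,A_1$. Thus every $D\in\mathfrak u$ obeys Leibniz's rule on such products. The quotients $\mathcal P_1/\mathbb C$ and $E/(E\cap\mathcal P)$ are irreducible. It follows that $Dx$ is constant and

$$DE\subset\mathcal P_{m-1},\qquad DP=(Dx)P'\quad(P\in\mathcal P_{2m}).$$

By (3.2), some $\partial\in\mathfrak u$ has $\partial x=1$.

Choose $P\in\mathcal P_m$ with $P'=\partial w_1$. Then $\partial(w_1-P)=0$, but (3.2) gives a $D\in\mathfrak u$ with $D(w_1-P)\ne0$. Subtracting $(Dx)\partial$, we may assume that $Dx=0$ and $DE\ne0$. The commutator $[\partial,D]$ also annihilates $x$, and it sends $g\in E$ to $(Dg)'$. Taking commutators repeatedly, we find that

$$\mathfrak n=\{D\in\mathfrak u:Dx=0,\ DE\subset\mathbb C\}$$

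does not annihilate $E$. This space is stable under conjugation by $G$. Its common kernel in $E$ is therefore a proper submodule, and equals $E\cap\mathcal P$ by Proposition 3.2. Hence there are $D_1,\dots,D_d\in\mathfrak n$ with $D_iw_k=\delta_{ik}$.

Every $g\in Q$ has a representation

$$g=\sum_{i,k}a_{ik}w_iw_k+\sum_iP_iw_i+P_0,$$

where $(a_{ik})$ is symmetric, $P_1,\dots,P_d\in\mathcal P_m$ and $P_0\in\mathcal P_{2m}$. If $(a_{ik})\ne0$, then some $D_ig=2\sum_ka_{ik}w_k+P_i$ is a non-polynomial element of $E+\mathcal P$. Since $Q\cap\mathcal P$ is a submodule, $g$ is not a polynomial. For the sum of squares in (a), $(a_{ik})$ is a nonzero Gram matrix. This proves (a).

For (b), take $g\in M\setminus\mathcal P$. If $(a_{ik})\ne0$, we have just found a non-polynomial element of $M\cap(E+\mathcal P)$. Otherwise let $l$ be the largest degree of $P_1,\dots,P_d$. Then $\partial^lg$ equals $\sum_iP_i^{(l)}w_i$ plus a polynomial, and is such an element. In both cases the submodule $E\cap(M+\mathcal P)$ is not contained in $\mathcal P$, so it equals $E$. ∎

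**Proposition 3.4.** *Let $\Phi$ be a plot with $q=2^ar$ shifts. Then $x\mapsto\Phi(x/q)$, restricted to $(0,1)$, belongs to $Q\setminus\mathcal P$.*

**Proof.** For $0\le\ell<q$ and $0\le k<L$, let $g_{\ell k}(x)=\varphi((x+\ell)/q+k)$. These functions are the images of the generators of $E$ under all products of $a$ maps $A_\epsilon$, so they span $E$. By (F3),

$$K^{(q)}(x/q,y)=\frac1q\sum_{\ell,k}g_{\ell k}(x)\,\varphi^*(y+\ell/q+k),\qquad0<x<1.$$

Distinct translates of a nonzero $L_2$ function are linearly independent. Hence both variance plots are positive definite quadratic forms in the $g_{\ell k}$, and Proposition 3.3(a) applies.

For the bias, refinement shows that $g(x)=(x/q)^m-b^{(q)}(x/q)$ has the form $\sum_{k\in\mathbb Z}a_k\theta(x+k)$ on $\mathbb R$. So the restricted plot lies in $H\subset Q$. Suppose it is a polynomial. By periodicity, $g$ is then a polynomial on each interval between consecutive integers. Since $rm<N$, Proposition 3.2 shows that all $m$th differences of $(a_k)$ with step $r$ vanish. By (F1), $g\in\mathcal P_{m-1}$ on $\mathbb R$. This contradicts the periodicity of $b^{(q)}$. ∎

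We now magnify at a typical point, a device familiar from fractal geometry (Furstenberg (2008)). We need the following result of Furstenberg and Kifer (1983). Let $Y_1,Y_2,\dots$ be independent and identically distributed on a finite set of invertible real matrices. Then there are common invariant subspaces $0=L_0\subsetneq L_1\subsetneq\dots\subsetneq L_k$, the last being the whole space, and numbers $\beta_1<\dots<\beta_k$, such that

$$j^{-1}\log\|Y_j\cdots Y_1v\|\to\beta_i\quad\text{almost surely, for each }v\in L_i\setminus L_{i-1}.$$

**Theorem 3.5.** *Let $F\in Q\setminus\mathcal P$ be real. For almost every $x\in(0,1)$,*

$$A_{x,j}F=P_j+\varepsilon_jg_j,\tag{3.3}$$

*where the $P_j$ are polynomials of bounded degree with bounded coefficients, $\varepsilon_j\ge e^{-Cj}$ for a constant $C$ and all large $j$, and the $g_j$ lie in a compact subset of $Q\setminus\mathcal P$. Every limit point of $(g_j)$ lies in $E+\mathcal P$.*

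**Proof.** Fix a real complement of $Q\cap\mathcal P$ in $Q$. Define (3.3) by requiring that $\varepsilon_j>0$ and that $g_j$ be a unit vector in this complement. Since $A_{x,j}F$ converges almost everywhere, $(P_j)$ is bounded.

Apply the Furstenberg–Kifer theorem to the real elements of $Q$ modulo polynomials. By Proposition 3.3(b), $L_1$ contains the classes of all the $w_i$. These classes therefore have the smallest exponent $\beta=\beta_1$, and the class of $F$ has exponent at least $\beta$. Take $\delta$ from Lemma 3.1(c) for the module $H$. For almost every $x$ and large $j$,

$$\varepsilon_j\ge e^{(\beta-\delta/3)j}.$$

For $g\in H$, write $A_{x,j}g=\alpha+P+w$, where $\alpha$ is constant, $P\in\mathcal P_m$ has no constant term, and $w\in\operatorname{span}(w_i)$. Both $P$ and $w$ are $O(e^{-\delta j})$, and also $w=O(e^{(\beta+\delta/3)j})$. Modulo $E+\mathcal P$, the product with a second such expression $\alpha^\circ+P^\circ+w^\circ$ is

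$$Pw^\circ+wP^\circ+ww^\circ=O(e^{(\beta-2\delta/3)j})=o(\varepsilon_j).$$

As $F$ is a finite sum of products of two elements of $H$, the distance from $g_j$ to $Q\cap(E+\mathcal P)$ tends to zero. ∎

## 4. Comparison of Two Grids

In this section $K$ and $\tilde K$ are of finite type. A *$(\varphi,r)$-series* is a function

$$g(x)=\sum_{k\in\mathbb Z}a_k\varphi(x-t-k/r),$$

with any real $t$ and any coefficients. This class is preserved by translations and, by refinement, by the map $g\mapsto g(\cdot/2)$. We write $\operatorname{ord}$ for the order of a meromorphic function at a point, counted negatively at poles.

**Lemma 4.1.** *Let $\mu:\mathbb C\setminus\{0\}\to\mathbb Z$ have finite support and satisfy*

$$\mu(\zeta^2)-\mu(\zeta)=\operatorname{ord}_{z=\zeta}\frac{s(z^p)}{\tilde s(z^{\tilde p})}\qquad(\zeta\ne0).$$

*Then $\mu=0$ and $s(z^p)=\tilde s(z^{\tilde p})$.*

**Proof.** If $\mu(\zeta^2)>0$, then either $\mu(\zeta)>0$ or $s(\zeta^p)=0$. By Lemma 2.3, the set $\{\mu>0\}$ is empty. The same argument with $\tilde s$ excludes $\mu<0$. The two polynomials thus have the same zeros and multiplicities, since neither vanishes at 0. Both equal 1 at $z=1$. ∎

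**Theorem 4.2.** *Assume $s\ne1$. Let $g$ be a $(\varphi,r)$-series, let $\tilde g$ be a $(\tilde\varphi,\tilde r)$-series, and let $\alpha>0$. Suppose that, on an open interval $J$, the function $\tilde g(x)-g(\alpha x)$ is a polynomial and $\tilde g$ is not. Then, for some positive odd $p,\tilde p$,*

$$m=\tilde m,\qquad s(z^p)=\tilde s(z^{\tilde p}),\tag{4.1}$$

*and $\alpha=2^k\tilde p/p$ for some $k\in\mathbb Z$.*

**Proof.** Replacing $g$ or $\tilde g$ by its dilate doubles or halves $\alpha$. We may therefore assume that $\alpha$ is either irrational or a quotient of odd integers. Put $\omega=r\alpha$ and $\tilde\omega=\tilde r$.

*Step 1: eliminating the coefficients.* Differentiate often enough to remove the polynomial. Let $S$, $\chi$ and $\tilde\chi$ be the resulting distributional derivatives of $\tilde g(x)$, $\varphi(\alpha x)$ and $\tilde\varphi(x)$. For any distribution $B$, write

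$$B_{kl}(x)=e^{-2\pi\mathrm i(k\omega+l\tilde\omega)x}B(x).$$

These modulations respect convolution.

On $J$, $S$ is the convolution of $\chi$ with a measure on a coset of $\omega^{-1}\mathbb Z$. It is also the convolution of $\tilde\chi$ with a measure on a coset of $\tilde\omega^{-1}\mathbb Z$. The corresponding exponentials are constant on these cosets. Hence there are unimodular constants $\eta,\tilde\eta$ such that, for $k,l\in\{0,1\}$,

$$\chi_{0l}*S_{1l}=\eta\,\chi_{1l}*S_{0l},\qquad\tilde\chi_{k0}*S_{k1}=\tilde\eta\,\tilde\chi_{k1}*S_{k0}.$$

These identities, and those derived from them below, hold in $J$ at distance more than $C_0$ from its ends. The constant $C_0$ depends only on the supports of $\chi$ and $\tilde\chi$.

Apply the identities to $\chi_{00}*\chi_{01}*\tilde\chi_{00}*\tilde\chi_{10}*S_{11}$. One can pass from $S_{11}$ to $S_{00}$ through either $S_{01}$ or $S_{10}$, and both routes give the factor $\eta\tilde\eta$. Subtracting yields $\kappa*S=0$, where

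$$\kappa=\chi_{00}*\chi_{11}*\tilde\chi_{10}*\tilde\chi_{01}-\chi_{10}*\chi_{01}*\tilde\chi_{00}*\tilde\chi_{11}.$$

The compactly supported distribution $\kappa$ depends neither on the coefficients of the two series nor on their offsets. We can thus repeat the argument for $g(2^{-j}\cdot)$ and $\tilde g(2^{-j}\cdot)$ on $2^jJ$, with the same $\kappa$. After rescaling, $\kappa(2^j\cdot)*S=0$ in $J$ at distance more than $2^{-j}C_0$ from its ends.

Suppose $\kappa\ne0$, and let $l$ be the order of its first nonzero moment. Then $2^{j(l+1)}\kappa(2^j\cdot)$ converges, with shrinking supports, to a nonzero multiple of the $l$th derivative of the Dirac mass. This gives $S^{(l)}=0$ on $J$, contrary to the hypothesis on $\tilde g$. Hence $\kappa=0$.

*Step 2: zeros and poles.* Taking Fourier transforms, we find that $\hat\varphi(\xi/\alpha)/\hat{\tilde\varphi}(\xi)$ satisfies

$$R(\xi)R(\xi+\omega+\tilde\omega)=R(\xi+\omega)R(\xi+\tilde\omega).\tag{4.2}$$

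Factors of period $\omega$ or $\tilde\omega$ may be removed from a solution of (4.2). Put $\sigma(\xi)=s(e^{-2\pi\mathrm i\xi/\alpha})$ and $\tilde\sigma(\xi)=\tilde s(e^{-2\pi\mathrm i\xi})$. By (2.1), equation (4.2) holds for

$$R(\xi)=\xi^{\tilde m-m}\prod_{j\ge1}\frac{\sigma(\xi/2^j)}{\tilde\sigma(\xi/2^j)}.$$

Let $\nu(\xi)=\operatorname{ord}_\xi R$ for $\xi\in\mathbb C$. Then

$$\nu(\xi+k\omega+l\tilde\omega)+\nu(\xi)=\nu(\xi+k\omega)+\nu(\xi+l\tilde\omega)\qquad(k,l\in\mathbb Z),\tag{4.3}$$

$$\nu(2\xi)-\nu(\xi)=\operatorname{ord}_\xi\sigma-\operatorname{ord}_\xi\tilde\sigma.\tag{4.4}$$

By (2.1), $R$ is a quotient of entire functions of exponential type. Jensen's formula gives

$$\sum_{|\xi|\le X}|\nu(\xi)|=O(X).\tag{4.5}$$

*Step 3: irrational $\alpha$.* The function $\nu(\cdot+\omega)-\nu$ has period $\tilde\omega$ and locally finite support. On a horizontal line it is therefore nonzero on only finitely many classes modulo $\tilde\omega$. The same is true of $\operatorname{ord}\tilde\sigma$. The points $\xi+k\omega$ are distinct modulo $\tilde\omega$. Hence, for large positive $k$, $\nu(\xi+k\omega)$ takes a constant value $\mu(\xi)$ and $\tilde\sigma(\xi+k\omega)\ne0$.

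The function $\mu$ has period $\omega$. By (4.5), it is nonzero on only finitely many classes modulo $\omega$. By (4.4), $\mu(2\xi)-\mu(\xi)=\operatorname{ord}_\xi\sigma$. In the variable $z=e^{-2\pi\mathrm i\xi/\omega}$ we have $\sigma=s(z^r)$. Lemma 4.1, with the spline symbol 1 in the denominator, gives $s=1$. This case is therefore impossible.

*Step 4: rational $\alpha$.* Write $\alpha=\tilde p/p$ with $r\mid p$ and $\tilde r\mid\tilde p$. Then $\tilde p$ is an integer multiple of both $\omega$ and $\tilde\omega$. By (4.3), $k\mapsto\nu(\xi+k\tilde p)$ is affine. By (4.5), it is constant, and it is nonzero for only finitely many classes $\xi$ modulo $\tilde p$.

Apply Lemma 4.1 to (4.4) in the variable $z=e^{-2\pi\mathrm i\xi/\tilde p}$. We obtain $\nu=0$ and $s(z^p)=\tilde s(z^{\tilde p})$. Finally, $\tilde m-m=\nu(0)=0$. ∎

## 5. Identification

**Definition 5.1.** Two plots $\Phi,\tilde\Phi$ *match* if

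$$\tilde\Phi(x)=u_1(x)\,\Phi(\gamma(x))+u_0(x)\tag{5.1}$$

on a set $B$ of positive measure. Here $u_0,u_1,\gamma$ are real $C^\infty$ functions on an open interval containing $B$, with $u_1$ nowhere zero and $\gamma'>0$.

Matching is a symmetric relation. The two plots may be of different kinds and may use different numbers of shifts.

**Theorem 5.2.** *Let $K,\tilde K$ be of finite type, with $K$ not a spline kernel. Some plot of $K$ matches some plot of $\tilde K$ if and only if (4.1) holds for some positive odd $p,\tilde p$. In every such match, $\gamma'(x)\in2^{\mathbb Z}\tilde p/p$ for almost every $x\in B$.*

**Proof.** By (2.2), the Fourier coefficients of $p^mb^{(p)}(x/p)$ depend only on $m$ and the polynomial $s(z^p)$. Thus (4.1) implies

$$p^m\,b^{(p)}(x/p)=\tilde p^{\,m}\,\tilde b^{(\tilde p)}(x/\tilde p),\tag{5.2}$$

which is a match.

Conversely, assume (5.1) for plots with $q=2^ar$ and $\tilde q=2^{\tilde a}\tilde r$ shifts. Put

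$$F(x)=\Phi(x/q),\qquad\tilde F(x)=\tilde\Phi(x/\tilde q),\qquad\Gamma(x)=q\gamma(x/\tilde q).$$

Both $F$ and $\tilde F$ have period one. After rescaling $u_0,u_1$, we have $\tilde F=u_1\,F\circ\Gamma+u_0$ on $\tilde qB$. By Proposition 3.4, Theorem 3.5 applies to $F$. It also applies to $\tilde F$ unless $\tilde K$ is a spline kernel. In that case $\tilde F$ is a polynomial on $(0,1)$, and we use (3.3) with $\tilde\varepsilon_j=0$ and $\tilde g_j=0$.

Choose a density point $x_0$ of $\tilde qB$ such that the fractional parts of $\Gamma(x_0)$ and $x_0$ are normal in base two and admit these expansions for $F$ and $\tilde F$, respectively. Almost every point of $\tilde qB$ qualifies, because $\Gamma$ is a diffeomorphism.

Let $t_j,\tilde t_j$ be the fractional parts of $2^j\Gamma(x_0)$ and $2^jx_0$. Each lies in $[1/5,4/5]$ for a set of $j$ of density $3/5$. Along a subsequence we therefore have $t_j\to t\in(0,1)$ and $\tilde t_j\to\tilde t\in(0,1)$. We may also assume that $g_j\to g$ and $\tilde g_j\to\tilde g$. Set

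$$x_j(y)=x_0+2^{-j}y,\qquad\Gamma_j(y)=t_j+2^j\{\Gamma(x_j(y))-\Gamma(x_0)\}.$$

On a small interval $J$ about zero, $\Gamma_j(y)\to t+\Gamma'(x_0)y$ in $C^1$, and both $\Gamma_j(y)$ and $\tilde t_j+y$ stay in $(0,1)$. Outside a subset of $J$ whose measure tends to zero,

$$\tilde\varepsilon_j\tilde g_j(\tilde t_j+y)-\varepsilon_ju_1(x_j)\,g_j(\Gamma_j)=u_1(x_j)P_j(\Gamma_j)+u_0(x_j)-\tilde P_j(\tilde t_j+y).\tag{5.3}$$

Choose $l$ so that $2^{-lj}=o(\varepsilon_j)$. On the right of (5.3), replace $u_0,u_1,\Gamma$ by their Taylor polynomials of degree $l$ at $x_0$. Since $(P_j)$ is bounded, the error is $O(2^{-lj})$, uniformly on $J$. The result is a polynomial in $y$ whose degree is bounded independently of $j$.

Divide (5.3) by $\max(\varepsilon_j,\tilde\varepsilon_j)$ and pass to a further subsequence. The left side converges in $L_1(J)$ to

$$\tilde\lambda\,\tilde g(\tilde t+y)-\lambda\,u_1(x_0)\,g(t+\Gamma'(x_0)y),\qquad\max(\lambda,\tilde\lambda)=1.\tag{5.4}$$

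Polynomials of bounded degree are closed under convergence in measure, so (5.4) is a polynomial on $J$. By Lemma 3.1(b), $g$ is not a polynomial on any interval. This rules out a spline kernel $\tilde K$. The same lemma then applies to $\tilde g$, so both $\lambda$ and $\tilde\lambda$ are nonzero.

By Theorem 3.5, $g\in E+\mathcal P$ and $\tilde g\in\tilde E+\mathcal P$. Substituting $y=\tilde rx$ in (5.4) gives the hypothesis of Theorem 4.2, with

$$\alpha=\Gamma'(x_0)\,\tilde r/r=2^{a-\tilde a}\gamma'(x_0/\tilde q).$$

That theorem gives (4.1) and the assertion on $\gamma'$. The ratio $\tilde p/p=\deg s/\deg\tilde s$ does not depend on $x_0$. ∎

For $s=\tilde s=1$, identity (5.2) is the multiplication formula for Bernoulli polynomials. Its extension to other symbols thus accounts for every ambiguous pair of non-spline kernels of finite type. The ambiguity disappears in the following two settings.

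**Theorem 5.3.**

(a) *Let $K,\tilde K$ be of finite type. If a variance plot of $K$ equals a variance plot of $\tilde K$ on a set of positive measure, then $K=\tilde K$. The same holds for bias plots.*

(b) *Let $K,\tilde K$ have real compactly supported orthonormal scaling functions. If any plot of $K$ matches any plot of $\tilde K$, then $K=\tilde K$.*

**Proof.** Suppose first that both are spline kernels. In (a), the degrees found in Example 1 give $m=\tilde m$. In (b), both are the Haar kernel by Example 2.

Otherwise we may assume $s\ne1$ and apply Theorem 5.2. In (a) we have $\gamma'=1$, so the odd integers $p,\tilde p$ are equal. In (b), equation (4.1) gives $\tilde s\ne1$. By Example 2, the exponents of $s(z^p)$ and $\tilde s(z^{\tilde p})$ have greatest common divisors $p$ and $\tilde p$, so again $p=\tilde p$. In both cases $(m,s)=(\tilde m,\tilde s)$. ∎

In particular, within the finite type class, the diagonal $K(x,x)$ on a set of positive measure determines $K(x,y)$ on the whole plane.

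Huang calls an approximation symmetric when $K(-x,y)=K(x,-y)$, and shows that $b_m$ and $V$ then inherit a symmetry. We obtain a local converse.

**Corollary 5.4.** *Let $\Phi$ be a plot of a kernel of finite type. If $\Phi(t-x)=\pm\Phi(x)+C$ on a set of positive measure, for some constants $t$ and $C$, then the approximation is symmetric.*

**Proof.** Spline kernels are symmetric, so assume $s\ne1$. The kernel $\tilde K(x,y)=K(-x,-y)$ is of finite type, and its corresponding plot is $\pm\Phi(-x)$. The hypothesis gives a match with $\gamma'=1$. Theorem 5.2 yields $p=\tilde p$, and hence $\tilde K=K$. ∎

**Example 2.** (continued) The Haar system is the only symmetric one with a real compactly supported orthonormal scaling function (Daubechies (1992), Section 8.1). Hence no plot of a Daubechies wavelet of order at least two has a symmetric arc. This includes the nearly symmetric variance plot of order five noted by Huang.

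The fully averaged kernel is

$$\int_0^1K(x+t,y+t)\,dt=\int\phi(t)\phi(t+y-x)\,dt.$$

It depends only on $|\hat\phi|$. All spectral factorizations of a given Daubechies polynomial therefore give the same fully averaged estimator. By Theorem 5.3, different factorizations are distinguished by every arc of every plot with finitely many shifts.

## 6. Kernels Beyond Finite Type

If the bias is known over a whole period, exponential decay suffices.

**Proposition 6.1.** *Let $K,\tilde K$ have the same order $m$ and exponentially decaying orthonormal scaling functions. If $b_m=\tilde b_m$ on $(0,1)$, then $K=\tilde K$.*

**Proof.** Write $\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi)$. Both $\hat\phi$ and the periodic function $m_0$ are analytic near $\mathbb R$, and $m_0$ has a zero of exact order $m$ at $1/2$. The first equality in (2.2) remains valid with $\phi$ in place of $\varphi$. For odd $k$,

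$$\hat\phi^{(m)}(k)=2^{-m}m_0^{(m)}(1/2)\,\hat\phi(k/2).$$

Hence $\hat{\tilde\phi}$ is a nonzero constant multiple of $\hat\phi$ on $\frac12+\mathbb Z$.

By orthonormality, some odd $k$ has $\hat\phi(k/2)\ne0$. Put $\xi_j=k/2^{j+1}$. Refinement gives $\hat\phi(k/2+2^jl)=C_j\hat\phi(\xi_j+l)$ for all $l\in\mathbb Z$, with $C_j\ne0$. The same holds for $\tilde\phi$. Therefore

$$\hat{\tilde\phi}(\xi+l)\,\hat\phi(\xi)=\hat\phi(\xi+l)\,\hat{\tilde\phi}(\xi)$$

at every $\xi_j$, and by analyticity at every real $\xi$. Thus $\hat{\tilde\phi}/\hat\phi$ has period one, and $\tilde V_0=V_0$. ∎

Decay faster than every power does not suffice, even when bias and variance are both known.

**Example 3.** (Meyer wavelets with a modified phase.) Let $a$ be the Fourier transform of a Schwartz Meyer scaling function. We take $a$ even, equal to 1 on $[-1/3,1/3]$, positive on $(-2/3,2/3)$, and zero elsewhere. Let $\vartheta$ be real, smooth, odd and supported in $1/3<|\xi|<2/3$, with $\vartheta(1-\xi)=\vartheta(\xi)$ on $(1/3,2/3)$. Then $\hat\phi=ae^{\mathrm i\vartheta}$ defines a real orthonormal scaling function of Schwartz class, with filter $\sum_k\hat\phi(2\xi+2k)$.

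The space $V_0$ determines $\hat\phi(\xi)/\hat\phi(\xi-1)$ on $(1/3,2/3)$. This ratio has phase $2\vartheta(\xi)$, so different $\vartheta$ give different kernels. All these kernels reproduce every polynomial, so their bias functions of all orders vanish. The Fourier transform of $\phi^2$ is supported in $[-4/3,4/3]$, so

$$V(x)=1+2\operatorname{Re}\big(v_\vartheta e^{2\pi\mathrm ix}\big),$$

where $v_\vartheta\in\mathbb C$ depends continuously on $\vartheta$. On a three-dimensional space of phases, $\vartheta\mapsto v_\vartheta$ cannot be injective. Hence two different kernels have the same variance function and the same bias functions.

Two questions are not settled here. One is whether $V$ determines $K$ among all exponentially decaying scaling functions. The other is whether two distinct non-spline kernels related by (4.1) can have matching variance plots, as they have matching bias plots. Our results concern exact plots, and we make no claim about recovery from noisy ones.
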